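\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Relative-Error Theory for Temporal-Difference Learning\\ with Sparse Rewards: Sharp Stepsize Thresholds and a KPZ Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
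Temporal-difference (TD) learning must often estimate values that are exponentially small, because the reward is rare or far away. Existing finite-time bounds and diffusion approximations have additive errors, which then exceed the value itself. We analyze the \emph{relative} error of tabular TD(0) with a constant stepsize. On every finite irreducible chain, a value of size $e^{-L}$ is learned to fixed relative accuracy with a stepsize of order $1/L$ along one trajectory, and of order $1/\sqrt L$ under uniform replay. The constants involve the discount factor and a one-step ratio of values, but neither the mixing time nor the number of states. Both orders are sharp. Up to the order of the replay threshold, a diffusion model with state-dependent noise remains accurate. At that threshold the error ceases to be Gaussian: on a directed cycle, the logarithm of the normalized estimate converges to the solution of the Kardar--Parisi--Zhang (KPZ) equation, whose long-time fluctuations are Tracy--Widom.
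\end{abstract}

\section{Introduction and related work}

TD learning \citep{sutton} evaluates a policy by passing reward information backwards, one transition at a time.

With linear features, its mean path is modeled by the ODE $\dot\theta=b-A\theta$ \citep{tvr}. \citet{forzo} account for a constant stepsize $\alpha$ through the SDE
\begin{equation}\label{eq:sde}
\dd\Theta_t=(b-A\Theta_t)\dd t+\sqrt\alpha\,B(\Theta_t)\dd W_t,\qquad B(\theta)B(\theta)^\top=\Gamma(\theta),
\end{equation}
where $\Gamma$ is the long-run covariance of the TD noise and $B$ is affine. Freezing $B$ at the fixed point gives an Ornstein--Uhlenbeck process, and hence a Gaussian error floor. They bound the floor in terms of the mixing time and an effective dimension. Their model raises two questions. When does the dependence of $B$ on $\theta$ matter at leading order? And is $\Gamma$ the only way in which Markovian sampling affects the outcome?

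Finite-time theory for TD covers linear features \citep{bhandari,srikant} and gives sharp entrywise bounds in the tabular case \citep{wainwright,khamaru,li}. Recent single-trajectory results express the burn-in through hitting times \citep{pengtd,pengq}, and the TD stepsize of \citet{pengtd} does not involve the mixing time. The stationary law of constant-stepsize recursions has also been studied \citep{amortila}, including its $O(\alpha)$ Markovian bias \citep{huo} and its distance from a Gaussian \citep{wang}. All of these errors are additive. If a state has value $e^{-L}$, an additive error of order $\sqrt\alpha$ certifies its first digit only when $\alpha\lesssim e^{-2L}$. Such values are typical of sparse-reward tasks and of rare-event prediction.

The closest work on relative error is that of \citet{cheng}, which continues the comparison of TD with Monte Carlo in \citet{cheikhi}. For batch least-squares TD with independent short trajectories, they show that the relative \emph{asymptotic} variance can be polynomial in the number of states when that of Monte Carlo is exponential. They explicitly leave online TD aside.

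We treat the online algorithm non-asymptotically, and the relative scale answers both questions above. Far from the reward, a TD estimate is a sum over paths of products of random weights, that is, the partition function of a directed polymer. Small errors at successive states multiply. We make this exact on the directed cycle, one of the two chains simulated by \citet{forzo}, equipped here with tabular features and a single reward. Along a trajectory, TD becomes a polymer on the strict-weak lattice \citep{css,oo}. Under replay it is a weighted version of the random average process \citep{ff}. Weakly disordered models of this kind are known to lead to the KPZ equation \citep{kpz,akq,cg}, and our scaling limit uses the chaos-expansion method of \citet{akq} and \citet{csz}. We are not aware of an earlier connection between these models and TD.

\paragraph{Contributions.}
We prove that along a single trajectory the logarithm of a TD estimate concentrates, with variance proxy of order $\alpha L$, however slowly the chain mixes (Theorem~\ref{thm:traj}). The argument extends to Q-learning. Under uniform replay, we bound the relative variance by a multiple of $\alpha\sqrt L$ and validate the Euler scheme of \eqref{eq:sde} on the relative scale, uniformly over chains (Theorem~\ref{thm:replay}). We then derive the KPZ limit on the cycle (Theorem~\ref{thm:kpz}), and use it to show that the stepsize orders $1/L$ and $1/\sqrt L$ cannot be improved (Theorem~\ref{thm:sharp}).

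\section{Assumptions and problem setting}

\paragraph{Markov reward process.}
A fixed policy induces a chain $(S_k)$ with kernel $P$ on a set $\cS$ of $n$ states. Given $S_k=x$, the pair $(S_{k+1},R_{k+1})$ is independent of the past and has a law depending only on $x$. We write $(S',R)$ for such a pair and $\E_x$ for the expectation. For $\gamma\in(0,1)$, the value function solves $V(x)=\E_x[R+\gamma V(S')]$, and $H=1/(1-\gamma)$.

\paragraph{Assumptions.}
\textbf{(A1)} The chain is irreducible, with stationary law $\mu$.
\textbf{(A2)} Features are tabular. Rewards lie in $[0,K_R]$ and are not all almost surely zero, so $V>0$.
\textbf{(A3)} For every $x$, almost surely,
\begin{equation}\label{eq:rho}
\rho:=\frac{R+\gamma V(S')}{V(x)}\le\kappa .
\end{equation}
Assumption (A3) only names a constant, which is finite under (A1)--(A2). Since $\E_x\rho=1$, we have $\kappa\ge1$. If rewards are functions of the transition, one may take for $\kappa$ the reciprocal of the smallest positive entry of $P$. With $V_{\max}=HK_R$, the \emph{depth} of a state is
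\[
L(s)=1+\log\frac{V_{\max}}{V(s)}\ge1 .
\]

\paragraph{Temporal difference learning.}
On observing a transition $(S',R)$ out of $x$, TD(0) with $\alpha\in(0,1)$ sets
\begin{equation}\label{eq:td}
\theta(x)\leftarrow(1-\alpha)\theta(x)+\alpha\bigl(R+\gamma\theta(S')\bigr)
\end{equation}
and keeps the other coordinates. Under \emph{trajectory sampling}, the transitions are those of the stationary chain $(S_k)$. Under \emph{uniform replay}, each step draws an independent uniform state $x$ and a fresh transition out of it. In both cases, running \eqref{eq:td} from the infinite past defines a stationary iterate (Lemma~\ref{lem:stat}). We denote it by $\theta$. Its law describes the error floor.

\section{From the TD recursion to a multiplicative diffusion}

This section studies $\theta(s)/V(s)$ when $L(s)$ is large. Table~\ref{tab} compares the type of guarantee with earlier work.

\paragraph{Main challenges.}
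First, the values span many orders of magnitude, so an estimate in a fixed norm loses the deep states. Second, along a trajectory the order of the updates is correlated with their noise, and the usual decoupling arguments pay for this with the mixing time. Third, at the largest admissible stepsizes the relative error is of order one, so the noise cannot be frozen at the fixed point.

\paragraph{Approach.}
Along a trajectory, we condition on the current state and use the fact that the excursion ending there has the law of a typical excursion. This reduces positive and negative moments to a one-step inequality, which is solved by powers of $V$. Under replay, we bound the number of collisions between two paths to the reward. On the cycle, we identify the limit of each term in an expansion in the noise.

\begin{table}[t]
\centering
\caption{Types of guarantees for TD methods.}\label{tab}
\begin{tabular}{lcccc}
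\toprule
Work & Online & Single trajectory & Non-asymptotic & Relative error\\
\midrule
\citet{khamaru} & \checkmark & $\times$ & \checkmark & $\times$\\
\citet{forzo} & \checkmark & \checkmark & \checkmark & $\times$\\
\citet{pengtd} & \checkmark & \checkmark & \checkmark & $\times$\\
\citet{cheng} & $\times$ & $\times$ & $\times$ & \checkmark\\
This work & \checkmark & \checkmark & \checkmark & \checkmark\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Relative error along a trajectory.}
\begin{theorem}[Log-normal concentration]\label{thm:traj}
Assume \textnormal{(A1)--(A3)} and trajectory sampling. For every state $s$ and every real $p$ with $H\le|p|\le1/(20\alpha\kappa)$,
\begin{equation}\label{eq:mom}
\E\bigl(\theta(s)/V(s)\bigr)^p\le\exp\bigl(20\,\alpha\kappa L(s)\,p^2\bigr).
\end{equation}
Consequently, for $40\,\alpha\kappa HL(s)\le t\le 2L(s)$,
\begin{equation}\label{eq:tail}
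\Prob\left(\left|\log\frac{\theta(s)}{V(s)}\right|\ge t\right)\le2\exp\left(-\frac{t^2}{80\,\alpha\kappa L(s)}\right).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:traj}. For $t,\delta\in(0,1)$, the estimate $\theta(s)$ is within a factor $e^{t}$ of $V(s)$ with probability at least $1-\delta$ as soon as
\[
\alpha\le\frac1{80\,\kappa L(s)}\min\left\{\frac{2t}{H},\ \frac{t^2}{\log(2/\delta)}\right\}.
\]
The mixing time, $\mu$ and $n$ do not appear, even through logarithms.

\begin{remark}[Finite time]
Call a time interval a \emph{sweep} if every state is updated during it. By Lemma~\ref{lem:stat}, after $N$ sweeps a run started in $[0,V_{\max}]^{\cS}$ differs at $s$ from the stationary iterate by at most $e^{L(s)-\alpha N/H}V(s)$. For fixed $\kappa,\gamma,t,\delta$, the burn-in is therefore $O(L(s)^2)$ sweeps. Slow mixing affects only the length of a sweep.
\end{remark}

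The same argument applies to control. Consider Q-learning with $n_A$ actions, whose target is $R+\gamma\max_a\theta(S',a)$, along a trajectory of a fixed behavior policy. Read (A1)--(A3) and $L$ on state--action pairs, with the optimal action values $Q^\star$ in place of $V$ and with $\max_aQ^\star(S',a)$ in place of $V(S')$.

\begin{corollary}[Q-learning]\label{cor:q}
At every state--action pair $x$, the bound \eqref{eq:tail} holds for $\theta(x)/Q^\star(x)$ whenever
\[
40\,L(x)\max\bigl\{\alpha\kappa H,\ \sqrt{\alpha\kappa H\log n_A}\bigr\}\le t\le2L(x).
\]
\end{corollary}

\paragraph{The diffusion model under replay.}
Let $A$, $b$ and $\Gamma=BB^\top$ be the coefficients of \eqref{eq:sde} for uniform replay, so that $\alpha^2\Gamma(\theta)$ is the covariance of one update. We use the Euler scheme with which \citet{forzo} simulate their model:
\begin{equation}\label{eq:euler}
\Theta_{k+1}=\Theta_k+\alpha(b-A\Theta_k)+\alpha B(\Theta_k)g_k,\qquad\Theta_0=V,
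\end{equation}
with independent standard Gaussian vectors $g_k$. It has a limit in law as $k\to\infty$ (Appendix~\ref{app:replay}), denoted by $\Theta$.

\begin{theorem}[Relative variance and weak approximation]\label{thm:replay}
Assume \textnormal{(A1)--(A3)} and uniform replay, and fix a state $s$.
\begin{enumerate}
\item[(a)] If $36\,\alpha\kappa\sqrt{H^3L(s)}\le1$, then
\[
\E\bigl(\theta(s)/V(s)-1\bigr)^2\le50\,\alpha\kappa\sqrt{HL(s)}.
\]
\item[(b)] There is a universal constant $C$ such that, if $C\alpha\kappa\sqrt{H^3L(s)}\le1$, then every bounded $\varphi\in C^3(\R)$ satisfies
\[
\left|\E\varphi\!\left(\frac{\theta(s)}{V(s)}\right)-\E\varphi\!\left(\frac{\Theta(s)}{V(s)}\right)\right|\le C\norm{\varphi'''}_\infty\,\alpha^2\kappa^2\sqrt{H^3L(s)}.
\]
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:replay} for the proof. For fixed $\kappa$ and $\gamma$, the error in (b) is $O(\alpha)$ even when $\alpha\sqrt L$ is a small constant. The next result shows that no Gaussian law is accurate in that regime.

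\paragraph{The KPZ limit.}
Fix $\gamma,q\in(0,1)$. The \emph{directed cycle} has states $1,\dots,n$. From $i$, it stays put with probability $q$ and otherwise moves to $i-1$, where $0$ is identified with $n$. The move from $1$ to $n$ pays $1$, and all other transitions pay $0$. Set
\[
\kappa=\frac{1-q\gamma}{1-q},\qquad c=\frac{q(1-\gamma)^2}{(1-q)(1-q\gamma)} .
\]
Then $\rho$ equals $\kappa$ on a move and $\gamma$ on a self-loop, and $L(n)=n\log(\kappa/\gamma)+O(1)$.

A \emph{round} is one update under replay. Along a trajectory it is one lap, from one rewarded move to the next. Let $\theta^{[m]}$, $m\in\mathbb Z$, be the stationary iterates driven by a two-sided i.i.d.\ sequence of rounds, and define
\[
(\Lambda,h)=\Bigl(1,\ \frac{\alpha(1-q\gamma)}n\Bigr)\ \text{ under replay},\qquad
\Lambda=1+\alpha(\kappa-1),\quad h=\frac{\alpha\kappa}\Lambda\ \text{ along a trajectory}.
\]

\begin{theorem}[TD converges to the KPZ equation]\label{thm:kpz}
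On the directed cycle, let $n\to\infty$ with $\alpha\sqrt n\to\tau\in[0,\infty)$. For $(t,x)\in(0,1]\times\R$, put
\[
Z_n(t,x)=\frac{\theta^{[m]}(i)}{\Lambda^iV(i)},\qquad i=\lceil tn\rceil,\quad m=\Bigl\lfloor\frac{i+x\sqrt n}{h}\Bigr\rfloor .
\]
Under either sampling scheme, the finite-dimensional distributions of $Z_n$ converge to those of the mild It\^o solution of
\begin{equation}\label{eq:she}
\partial_tZ=\tfrac12\partial_x^2Z+\sqrt{c\tau}\,Z\,\dot W,\qquad Z(0,\cdot)=1,
\end{equation}
where $\dot W$ is space--time white noise.
\end{theorem}

The proof is in Appendix~\ref{app:kpz}. Each $Z(t,x)$ is almost surely positive \citep{mueller}, and $\log Z$ is by definition the Cole--Hopf solution of the KPZ equation. Space and time exchange roles: $t$ is distance from the reward, while $x$ is learning time. The factor $Z$ in the noise is what remains of the dependence of $B$ on $\theta$.

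\subsection{Consequences: sharp thresholds and non-Gaussian structure}

Let $\cZ(T)$ be the value at $(T,0)$ of the solution of \eqref{eq:she} with $\sqrt{c\tau}$ replaced by $1$, and set $\cZ(\infty)=0$. By Brownian scaling, $Z(1,0)$ has the law of $\cZ(c^2\tau^2)$. For $0<T<\infty$, the variable $\cZ(T)$ is positive and nonconstant, hence not Gaussian. The KPZ equation converges to the KPZ fixed point \citep{virag,qs}, whose marginal for flat initial data is known \citep{mqr}. These results give
\begin{equation}\label{eq:tw}
2T^{-1/3}\bigl(\log\cZ(T)+T/24\bigr)\Rightarrow\mathrm{TW}_1\qquad(T\to\infty),
\end{equation}
where $\mathrm{TW}_1$ is the GOE Tracy--Widom law.

\begin{theorem}[Sharp stepsize thresholds]\label{thm:sharp}
On the directed cycle, let $n\to\infty$ and $\alpha\to0$.
\begin{enumerate}
\item[(a)] Along a trajectory, if $\alpha n\to\tau\in[0,\infty]$, then $\theta(n)/V(n)\to e^{(\kappa-1)\tau}$ in probability.
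\item[(b)] Under replay, if $\alpha\sqrt n\to\tau\in[0,\infty]$, then $\theta(n)/V(n)\Rightarrow\cZ(c^2\tau^2)$.
\item[(c)] Under either scheme, letting first $n\to\infty$ with $c^2\alpha^2n\to T$, and then $T\to\infty$,
\[
2T^{-1/3}\Bigl(\log\frac{\theta(n)}{V(n)}-n\log\Lambda+\frac T{24}\Bigr)\Rightarrow\mathrm{TW}_1 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}.

\paragraph{Insights into stepsize choice.}
Fix $\gamma$ and $\kappa>1$, and let $\alpha\to0$ and $L\to\infty$. By Theorems~\ref{thm:traj}, \ref{thm:replay} and \ref{thm:sharp}, the relative error tends to zero in probability, uniformly over chains satisfying (A1)--(A3) and over states of depth at most $L$, if and only if
\[
\alpha L\to0\quad\text{along a trajectory},\qquad\qquad\alpha\sqrt L\to0\quad\text{under replay}.
\]
The local Gaussian model cannot see this gap. On the cycle, $\mu$ is uniform and the TD errors at $V$ are martingale differences, so the two schemes share $A$, $b$ and $\Gamma(V)$. Yet for $1/n\ll\alpha\ll1/\sqrt n$, replay is accurate while trajectory sampling overestimates by a diverging factor. The cause is the Markovian bias of \citet{huo}, which compounds by a factor $\Lambda$ per state. Equation \eqref{eq:sde} has stationary mean $V$ and omits this effect. There is no conflict with its additive guarantees, since the values involved are exponentially small.

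\begin{remark}[Why tabular features]
Suppose general features $\phi$ are used along a trajectory, and the reward on leaving a state $x$ carries independent noise of variance $\sigma_R^2$. One update moves $\phi(s)^\top\theta$ by $\alpha\phi(S_k)^\top\phi(s)$ times the TD error. In any stationary regime, the triangle inequality gives
\[
\norm{\phi(s)^\top\theta-V(s)}_{L^2}\ge\tfrac12\alpha\sigma_R\sqrt{\mu(x)}\,|\phi(x)^\top\phi(s)| .
\]
For fixed $\sigma_R$, $\mu(x)$ and nonzero overlap, relative mean-square accuracy thus forces $\alpha=O(V(s))$. Polynomial dependence on depth is impossible for arbitrary features.
\end{remark}

\section{Scope and conclusion}

Online tabular TD learns exponentially small values with stepsizes that are only polynomially small in the depth. The admissible order depends on whether the samples form a trajectory, but not on how quickly that trajectory mixes. On the relative scale, the state dependence of the TD noise becomes a leading-order effect, and on the cycle it produces the KPZ equation.

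\paragraph{Limitations and extensions.}
Rewards are nonnegative throughout. We do not claim that the powers of $H$, or the stepsize order $L^{-2}$ for Q-learning, are optimal. Theorem~\ref{thm:replay}(b) concerns the Euler scheme under replay. The KPZ limit is proved only for the directed cycle, and the Tracy--Widom law only in an iterated limit. Chains with backward moves or several spatial dimensions are natural next cases.

\section*{Impact Statement}
This work is mathematical and uses no data. It may inform stepsize selection when TD is used to predict rare failures. In particular, it shows that a small additive error can coexist with overestimation or underestimation by a large factor.

\appendix

\section{Notation and appendix roadmap}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$H$, $L(s)$ & effective horizon and depth\\
$\rho$, $\kappa$, $\sigma^2(x)$ & normalized target \eqref{eq:rho}, its upper bound, and $\E_x(\rho-1)^2$\\
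$\beta_m(j)$ & $\binom mjh^j(1-h)^{m-j}$ for $0\le j\le m$, and $0$ otherwise\\
$\mathbf 1_x$ & coordinate vector of the state $x$\\
$C$ & a constant that may change between occurrences\\
\bottomrule
\end{tabular}
\end{center}

Appendix~\ref{app:prelim} constructs the stationary iterate and records binomial estimates. Appendices~\ref{app:traj} and \ref{app:replay} treat general chains. There we rescale the rewards so that $V_{\max}=1/e$, which leaves $\theta/V$, $\kappa$ and $L$ unchanged and gives
\begin{equation}\label{eq:normal}
V=e^{-L},\qquad R+\gamma\le1-(1-1/e)/H\le e^{-1/(2H)} .
\end{equation}
Appendices~\ref{app:kpz} and \ref{app:sharp} treat the cycle, with its original rewards. Powers, quotients and inequalities of vectors are entrywise.

\section{Preliminaries}\label{app:prelim}

\begin{lemma}[Stationary iterate]\label{lem:stat}
The TD and Q-learning updates are monotone and preserve $[0,V_{\max}]^{\cS}$. The sup-distance between two runs with the same data never increases, and each sweep multiplies it by at most $1-\alpha/H$. Hence runs started at time $-k$ from a fixed vector converge almost surely as $k\to\infty$, to a stationary process that does not depend on that vector.
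\end{lemma}
\begin{proof}
The first statement is immediate from the update. If the distance is $D$ at the start of a sweep, it stays at most $D$. After an update at $x$, the difference at $x$ is at most $(1-\alpha)D+\alpha\gamma D=(1-\alpha/H)D$. Finally, both the past and the future almost surely contain infinitely many disjoint sweeps.
\end{proof}

\begin{lemma}[Binomial estimates]\label{lem:bin}
Let $0<h\le1/2$.
\begin{enumerate}
\item[(i)] $\beta_m(j)\le\min\{1,(hm)^{-1/2}\}$ for $m\ge0$.
\item[(ii)] For $j\ge0$, the map $m\mapsto h\beta_m(j)$ is a probability mass function. Under it, $(hm-j)^2$ has mean at most $j+2$, and $1/(hm)$ has mean $1/j$ if $j\ge1$. Moreover, $h\sum_m\beta_m(j)^2\le\min\{1,j^{-1/2}\}$.
\item[(iii)] $h\sum_{m,j}\bigl(\beta_m(j)-\beta_m(j-1)\bigr)^2\le2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $|\omega|\le\pi$, we have $|1-h+he^{\mathrm i\omega}|^2=1-2h(1-h)(1-\cos\omega)\le e^{-2h\omega^2/\pi^2}$. Fourier inversion gives $\beta_m(j)\le\sqrt\pi/(2\sqrt{hm})$, which proves (i).

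In (ii), $m+1$ is the time of the $(j+1)$st success in Bernoulli$(h)$ trials. Thus $h(m+1)$ has mean $j+1$ and variance $(j+1)(1-h)$. Also $\beta_m(j)/m=h\beta_{m-1}(j-1)/j$, which sums to $1/j$. The last bound follows from (i) and Jensen's inequality.

For (iii), square $\beta_{m+1}(j)=(1-h)\beta_m(j)+h\beta_m(j-1)$ and sum over $j$:
\[
\sum_j\beta_{m+1}(j)^2=\sum_j\beta_m(j)^2-h(1-h)\sum_j\bigl(\beta_m(j)-\beta_m(j-1)\bigr)^2 .
\]
Now sum over $m\ge0$.
\end{proof}

\section{Proof of concentration along a trajectory}\label{app:traj}

On positive random variables, $X\mapsto(\E X^p)^{1/p}$ is subadditive for $p\ge1$ and superadditive for $p<0$ (Minkowski's inequality and its reverse). In both cases, for $a_j>0$ and $c_j\ge0$ not all zero,
\begin{equation}\label{eq:mink}
\E X_j^p\le a_j^p\ \text{ for all }j\quad\Longrightarrow\quad\E\Bigl(\sum_jc_jX_j\Bigr)^p\le\Bigl(\sum_jc_ja_j\Bigr)^p .
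\end{equation}

\begin{lemma}[One-step comparison]\label{lem:comp}
Let $p\ge1$ or $p<0$, and let $U,\bar U:\cS\to(0,\infty)$. For a transition $(S',R)$ out of $x$, set
\[
T_x=(1-\alpha)U(x)+\alpha\bigl(R+\gamma\bar U(S')\bigr).
\]
Suppose that, for every $x$,
\begin{equation}\label{eq:conds}
\E_xT_x^p\le U(x)^p\qquad\text{and}\qquad T_x^p\le\bar U(x)^p\ \text{ almost surely}.
\end{equation}
Then, under trajectory sampling, $\E\theta(x)^p\le\bar U(x)^p$ for every $x$.
\end{lemma}
\begin{proof}
Work with the two-sided stationary chain. Let $Y_k(x)$ be $T_x$ evaluated at the transition made from the last visit to $x$ strictly before time $k$. By the second condition, $Y_k(x)^p\le\bar U(x)^p$. Let $\tau_x^+$ be the first return time to $x$. Splitting according to the time $k-j$ of the last visit gives
\begin{equation}\label{eq:exc}
\E[Y_k(x)^p;\,S_k=x]=\sum_{j\ge1}\mu(x)\,\E_x[T_x^p;\,\tau_x^+=j]=\mu(x)\,\E_xT_x^p\le\mu(x)U(x)^p .
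\end{equation}

Run TD from the positive vector $\vartheta_0=Y_0$, which is a function of the past. We claim that, for all $k\ge0$ and all states $x,y$,
\begin{equation}\label{eq:ind}
\E[\vartheta_k(x)^p;\,S_k=y]\le\E[Y_k(x)^p;\,S_k=y].
\end{equation}
This holds at $k=0$. Assume it at $k$, and condition on $(S_k,S_{k+1},R_{k+1})=(z,y,r)$. By the Markov property, $(\vartheta_k,Y_k)$ then has its conditional law given $S_k=z$.

If $z\ne x$, neither $\vartheta(x)$ nor $Y(x)$ changes, so their conditional $p$th moments remain ordered. If $z=x$, the induction hypothesis and \eqref{eq:exc} give
\[
\E[\vartheta_k(x)^p\mid S_k=x]\le U(x)^p,\qquad\E[\vartheta_k(y)^p\mid S_k=x]\le\bar U(y)^p .
\]
By \eqref{eq:mink}, the conditional $p$th moment of $\vartheta_{k+1}(x)=(1-\alpha)\vartheta_k(x)+\alpha r+\alpha\gamma\vartheta_k(y)$ is at most
\[
\bigl((1-\alpha)U(x)+\alpha r+\alpha\gamma\bar U(y)\bigr)^p=Y_{k+1}(x)^p .
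\]
Integrating over $z$ and $r$ proves \eqref{eq:ind} at $k+1$.

Summing \eqref{eq:ind} over $y$ yields $\E\vartheta_k(x)^p\le\bar U(x)^p$. By Lemma~\ref{lem:stat}, $\vartheta_k$ converges in law to $\theta$. Fatou's lemma finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:traj}]
\emph{Step 1: powers of the value function.} Put
\[
\varepsilon=20\alpha\kappa p\in[-1,1],\qquad\bar U=V^{1-\varepsilon},\qquad U=e^{-\varepsilon/(2H)}\bar U .
\]
If $p>0$, Jensen's inequality with weights proportional to $R$ and $\gamma$, followed by \eqref{eq:normal}, gives
\[
R+\gamma V(S')^{1-\varepsilon}\le(R+\gamma)^{\varepsilon}\bigl(R+\gamma V(S')\bigr)^{1-\varepsilon}\le\rho^{1-\varepsilon}U(x).
\]
If $p<0$, both inequalities reverse. In either case,
\begin{equation}\label{eq:TD}
T_x^p\le U(x)^pD^p,\qquad D=1+\alpha(\rho^{1-\varepsilon}-1).
\end{equation}
Since $|p|\ge H$, we have $|\varepsilon|/(2H)\ge10\alpha\kappa$ and $\alpha\le1/20$. For $p>0$, this gives $D\le e^{\alpha\kappa}\le e^{\varepsilon/(2H)}$. For $p<0$, it gives $D\ge1-\alpha\ge e^{-2\alpha}\ge e^{\varepsilon/(2H)}$. The second condition in \eqref{eq:conds} follows. For the first, it suffices to prove $\E_xD^p\le1$.

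\emph{Step 2: positive moments.} For $p>0$, we have $D^p\le g(\rho)$, where $g(r)=\exp(p\alpha(r^{1-\varepsilon}-1))$. On $(0,\kappa]$,
\[
g''(r)=g(r)\,p\alpha(1-\varepsilon)\,r^{-1-\varepsilon}\bigl[p\alpha(1-\varepsilon)r^{1-\varepsilon}-\varepsilon\bigr]\le0,
\]
because $p\alpha\kappa\le\varepsilon$. Hence $\E_xg(\rho)\le g(1)=1$.

\emph{Step 3: negative moments.} Let $p<0$. Taylor's formula gives $r\log r\ge r-1+(r-1)^2/(2\kappa)$ on $(0,\kappa]$. Using $\rho^{|\varepsilon|}\ge1+|\varepsilon|\log\rho$, we obtain
\[
\rho^{1-\varepsilon}-1\ge y:=(1+|\varepsilon|)(\rho-1)+\frac{|\varepsilon|}{2\kappa}(\rho-1)^2 .
\]
Here $\E_xy=10\alpha|p|\sigma^2(x)$ and $|y|\le\frac52|\rho-1|\le\frac52\kappa$, so $|p\alpha y|\le1/8$. Bernoulli's inequality gives $(1-\alpha|y|)^{|p|+2}\ge1-3|p\alpha y|\ge5/8$. A second Taylor expansion therefore yields
\[
D^p\le(1+\alpha y)^p\le1-|p|\alpha y+\tfrac85p^2\alpha^2y^2 .
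\]
Taking expectations, $\E_xD^p\le1-10p^2\alpha^2\sigma^2(x)+10p^2\alpha^2\sigma^2(x)=1$.

\emph{Step 4: conclusion.} Lemma~\ref{lem:comp} gives $\E\theta(s)^p\le V(s)^pe^{\varepsilon pL(s)}$, which is \eqref{eq:mom}. Markov's inequality with $p=\pm t/(40\alpha\kappa L(s))$ gives \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:q}]
Let $c_p=n_A^{1/p}$ for $p>0$ and $c_p=1$ for $p<0$. For positive $X_a$, the quantity $(\max_aX_a)^p$ is at most $\sum_aX_a^p$ if $p>0$, and at most each $X_a^p$ if $p<0$. So $\E X_a^p\le u_a^p$ for all $a$ implies $\E(\max_aX_a)^p\le(c_p\max_au_a)^p$. The proof of Lemma~\ref{lem:comp} therefore applies to the state--action chain, with $\bar U(S')$ replaced by $c_p\max_a\bar U(S',a)$.

Take $\bar U=(Q^\star)^{1-\varepsilon}$ and $U=c_pe^{-\varepsilon/(2H)}\bar U$. Then \eqref{eq:TD} and Steps 2 and 3 are unchanged. For $p>0$, the second condition in \eqref{eq:conds} now follows from $\alpha\kappa+(\log n_A)/p\le10\alpha\kappa p/H$. This holds when $p\ge H$ and $p^2\ge H\log n_A/(\alpha\kappa)$. Step 4 gives the stated range of $t$.
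\end{proof}

\section{Proof of the estimates under replay}\label{app:replay}

In this appendix $h=\alpha/n\le1/2$, and all constants $C$ are universal. Define
\[
Q(x,z)=\frac{\gamma P(x,z)V(z)}{V(x)},\qquad M=(1-h)I+hQ,\qquad J(x,z)=h\sum_{m\ge0}M^m(x,z)^2 .
\]
The Doob transform $Q$ is substochastic by the Bellman equation. The matrix $M$ is substochastic and similar to $(1-h)I+h\gamma P$, so $M^m\to0$. Let
\[
G(x)=\sum_{j\ge0}Q^j(x,x)=\sum_{j\ge0}\gamma^jP^j(x,x)\in[1,H].
\]

\begin{lemma}[Collisions]\label{lem:coll}
We have $\sigma^2\le\kappa/G$. For $\varepsilon\in(0,1]$, the vector $f=V^{-\varepsilon}\ge1$ satisfies
\[
Qf\le f,\qquad J(f/G)\le3\sqrt{H/\varepsilon}\,f,\qquad Jf\le3\sqrt{H^3/\varepsilon}\,f .
\]
\end{lemma}
\begin{proof}
Let $\tau_x\ge0$ be the hitting time of $x$. Since rewards are nonnegative, $V(z)\ge\E_z[\gamma^{\tau_x}]V(x)$. Conditioning on the first transition gives $\E_x\gamma^{\tau_x^+}\le\E_x\min\{1,\rho\}$. Hence
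\[
1/G(x)=1-\E_x\gamma^{\tau_x^+}\ge\E_x(1-\rho)_+=\E_x(\rho-1)_+ .
\]
The first claim follows because $(\rho-1)^2\le(1-\rho)_++(\kappa-1)(\rho-1)_+$.

By Jensen's inequality, $Qf\le\gamma^\varepsilon(\gamma PV)^{1-\varepsilon}/V\le\gamma^\varepsilon f\le(1-\varepsilon/H)f$. Thus $M^mf\le e^{-hm\varepsilon/H}f$. Next, $M^m=\sum_j\beta_m(j)Q^j$, and $\sum_jQ^j(x,z)\le G(z)$ because $Q$ is substochastic. Lemma~\ref{lem:bin}(i) gives $M^m(x,z)\le\min\{1,(hm)^{-1/2}\}G(z)$. Therefore
\[
J(f/G)\le h\sum_{m\ge0}\min\{1,(hm)^{-1/2}\}\,e^{-hm\varepsilon/H}f\le\bigl(h+\sqrt{\pi H/\varepsilon}\bigr)f\le3\sqrt{H/\varepsilon}\,f .
\]
The last claim follows from $G\le H$.
\end{proof}

Write $\eta=\theta/V-1$. An update at the sampled state $X$ adds $\alpha\delta\mathbf 1_X$ to $\eta$, where
\[
\delta=(\rho-1)+\frac{\gamma V(S')}{V(X)}\eta(S')-\eta(X).
\]
Subtracting the conditional mean gives
\begin{equation}\label{eq:eta}
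\eta_{k+1}=M\eta_k+\Xi_k(\eta_k),
\end{equation}
where the $\Xi_k$ are i.i.d.\ centered random affine maps. We have $\gamma V(S')/V(X)\le\kappa$ and $\E_x|\rho-1|^3\le\kappa\sigma^2(x)\le\kappa^2$. So, for deterministic vectors $a$ and $\eta$,
\begin{align}
\E\bigl(a^\top\Xi(\eta)\bigr)^2&\le3\alpha h\sum_xa(x)^2\bigl(\sigma^2+\kappa Q\eta^2+\eta^2\bigr)(x),\label{eq:two}\\
\E\bigl|a^\top\Xi(\eta)\bigr|^3&\le C\alpha^2\kappa^2h\sum_x|a(x)|^3\bigl(1+Q|\eta|^3+|\eta|^3\bigr)(x).\label{eq:three}
\end{align}
For the linear part of $\Xi$, the bound \eqref{eq:two} holds without the term $\sigma^2$.

\begin{proof}[Proof of Theorem~\ref{thm:replay}(a)]
At stationarity, $\eta_0=\sum_{m\ge0}M^m\Xi_{-m-1}(\eta_{-m-1})$ is a sum of martingale differences. By \eqref{eq:two}, the vector $v=\E\eta_0^2$ satisfies
\[
v\le3\alpha J\bigl(\sigma^2+\kappa Qv+v\bigr).
\]
Take $\varepsilon=1/L(s)$ in Lemma~\ref{lem:coll}, and let $v_*=\max_xv(x)/f(x)<\infty$. Then $\sigma^2+\kappa Qv+v\le\kappa(1+2Hv_*)f/G$, so
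\[
v_*\le9\alpha\kappa\sqrt{HL(s)}\,(1+2Hv_*)\le9\alpha\kappa\sqrt{HL(s)}+v_*/2 .
\]
Since $f(s)=e$ and $18e<50$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:replay}(b)]
Let $\tilde\Xi_k$ be i.i.d.\ centered Gaussian affine maps, independent of the data, whose coefficients have the same covariance as those of $\Xi_k$. Substituting them into \eqref{eq:eta} gives a process with the law of $\Theta_k/V-1$. Runs started from $0$ at different times in the past have the same joint second moments as the corresponding TD runs. The latter converge boundedly, so the Gaussian runs converge in $L^2$. This proves that $\Theta$ exists. It remains to compare the two recursions after $K$ steps from $\eta_0=0$, uniformly in $K$.

Put $Y=\sqrt{H^3L(s)}$, $F=V^{-1/L(s)}$ and $f=F^{2/3}$. Lemma~\ref{lem:coll} gives $Qg\le g$ and $Jg\le4Yg$ for $g\in\{f,F\}$. We take $\alpha\kappa Y$ below a small universal constant. For martingale differences $d_m$, we use the Rosenthal and Burkholder inequalities \citep[Chapter~2]{hh} in the forms
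\[
\E\Bigl|\sum d_m\Bigr|^3\le C\Bigl\|\sum\E[d_m^2\mid\text{past}]\Bigr\|_{L^{3/2}}^{3/2}+C\sum\E|d_m|^3,\qquad
\Bigl\|\sum d_m\Bigr\|_{L^3}^2\le C\sum\norm{d_m}_{L^3}^2 .
\]

\emph{Step 1: third moments of TD.} Let $a_*=\sup_{k,x}\E|\eta_k(x)|^3/F(x)$, which is finite because TD is bounded. Write $\eta_k(x)=\sum_{m<k}M^m(x,\cdot)\,\Xi_{k-m-1}(\eta_{k-m-1})$. By \eqref{eq:two} and Minkowski's inequality, the sum of the conditional variances has $L^{3/2}$ norm at most $C\alpha\kappa Y(1+a_*^{2/3})f(x)$. By \eqref{eq:three} and $M^m(x,z)\le1$, the third moments sum to at most $C\alpha^2\kappa^2Y(1+a_*)F(x)$. Hence
\[
a_*\le C\bigl((\alpha\kappa Y)^{3/2}+\alpha^2\kappa^2Y\bigr)(1+a_*),
\]
and so $a_*\le1$.

\emph{Step 2: sensitivity of the Gaussian recursion.} After $m$ Gaussian steps, coordinate $s$ is an affine function of the starting vector. Its gradient has the law of $\ell_m$, where
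\[
\ell_0=\mathbf 1_s,\qquad\ell_{m+1}^\top=\ell_m^\top(M+N_m),
\]
and the $N_m$ are independent copies of the linear part of $\tilde\Xi$. Thus
\[
\ell_m(x)=M^m(s,x)+\sum_{j<m}\ell_j^\top N_jM^{m-j-1}\mathbf 1_x .
\]
The summands are conditionally centered Gaussians, with variances controlled by \eqref{eq:two}. For $w_m(x)=\norm{\ell_m(x)}_{L^3}^2$, the Burkholder and Minkowski inequalities give
\begin{equation}\label{eq:w}
w_m(x)\le2M^m(s,x)^2+C\alpha\kappa h\sum_{j<m}\sum_{y,z}w_j(y)\,(I+Q)(y,z)\,M^{m-j-1}(z,x)^2 .
\end{equation}
Let $\Sigma=h\sum_{m<K}\sum_xw_m(x)F(x)<\infty$. Multiplying \eqref{eq:w} by $hF(x)$ and summing gives $\Sigma\le8eY+C\alpha\kappa Y\Sigma$, so $\Sigma\le CY$. Since $F\ge1$, a second use of \eqref{eq:w} gives $w_m(x)\le2+C\alpha\kappa\Sigma\le C$ for $m<K$. Therefore
\begin{equation}\label{eq:ell}
h\sum_{m<K}\sum_x\E|\ell_m(x)|^3F(x)\le CY .
\end{equation}

\emph{Step 3: Lindeberg replacement.} Consider the run with $K-m$ TD steps followed by $m$ Gaussian steps. Passing from $m$ to $m+1$ changes one step. The two outputs at $s$ have the form $X_m+\ell_m^\top\Xi(\eta)$ and $X_m+\ell_m^\top\tilde\Xi(\eta)$. Here $\eta$ is a TD iterate independent of $\ell_m$, and $(X_m,\ell_m,\eta)$ is independent of $\Xi$ and $\tilde\Xi$.

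Conditionally on this triple, the two perturbations have equal means and variances. The third absolute moment of the Gaussian one is at most twice that of the other, by Jensen's inequality. By Taylor's formula, \eqref{eq:three} and Step 1, the expectations of $\varphi$ differ by at most
\[
C\norm{\varphi'''}_\infty\,\alpha^2\kappa^2h\sum_x\E|\ell_m(x)|^3F(x).
\]
Sum over $m<K$, apply \eqref{eq:ell}, and let $K\to\infty$.
\end{proof}

\section{How the KPZ limit is obtained}\label{app:kpz}

Here $h$ and $\Lambda$ are as in Theorem~\ref{thm:kpz}, and $n$ is large. Constants may depend on $\gamma$, $q$ and $\tau$. Let $\mathsf p_t(x)=(2\pi t)^{-1/2}e^{-x^2/(2t)}$ for $t>0$, and $\mathsf p_t=0$ for $t\le0$. The solution of \eqref{eq:she} is given by the $L^2$-convergent series of iterated It\^o integrals \citep[see][]{akq}
\begin{equation}\label{eq:chaos}
Z(t_0,x_0)=\sum_{\ell\ge0}(c\tau)^{\ell/2}\int\psi^\ell\prod_{a=1}^\ell W(\mathrm dt_a\,\mathrm dx_a),\qquad
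\psi^\ell=\prod_{a=1}^\ell\mathsf p_{t_{a-1}-t_a}(x_{a-1}-x_a),
\end{equation}
where the integrals run over $t_0>t_1>\dots>t_\ell>0$ and $x_a\in\R$.

\begin{proof}[Proof of Theorem~\ref{thm:kpz}]
\emph{Step 1: cutting the cycle.} Let $\theta^\circ$ be the stationary iterate obtained by replacing the target $1+\gamma\theta(n)$ of the rewarded move by $1$. The box $\{0\le\theta(i)\le\gamma^{i-1}/(1-\gamma^n)\text{ for all }i\}$ is invariant under the original updates. So the replaced target lies in $[1,1/(1-\gamma^n)]$, and monotonicity and linearity give
\[
\theta^\circ\le\theta\le\theta^\circ/(1-\gamma^n).
\]
The Bellman equation gives $V=(1+\gamma V(n))V^\circ$ with $V^\circ(i)=\gamma^{i-1}\kappa^{-i}$, and $V(n)\to0$. It thus suffices to study
\[
u_m(i)=\frac{\theta^{\circ[m]}(i)}{\Lambda^iV^\circ(i)}\quad(1\le i\le n),\qquad u_m(0)=1 .
\]

\emph{Step 2: one recursion for both schemes.} Put $\nabla u(i)=u(i-1)-u(i)$. We claim that
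\begin{equation}\label{eq:u}
u_{m+1}(i)=(1-h)u_m(i)+hu_m(i-1)+\zeta_m(i)u_m(i)+\chi_m(i)\nabla u_m(i),
\end{equation}
where the pairs of vectors $(\zeta_m,\chi_m)$ are centered and i.i.d.\ in $m$, and
\begin{equation}\label{eq:cov}
\Cov(\zeta_m)=\varsigma^2I,\qquad\varsigma^2=(c+o(1))\,\alpha h,\qquad\Cov(\chi_m)\preceq\kappa\alpha hI .
\end{equation}
Under replay, let $X_m$ be the sampled state and take
\[
\zeta_m(i)=\alpha(\rho-1)\mathbf 1\{X_m=i\},\qquad\chi_m(i)=\alpha\kappa\mathbf 1\{X_m=i\text{ and the chain moves}\}-h .
\]
Substitution gives \eqref{eq:u}. We have $\varsigma^2=\alpha^2q(1-q)(\kappa-\gamma)^2/n=c\alpha h$, and the second-moment matrix of $\chi_m+h$ is $\kappa\alpha hI$.

Along a trajectory, let $\nu_m(i)$ count the self-loops at $i$ in lap $m$. These counts are i.i.d., with $\Prob(\nu=j)=(1-q)q^j$. A lap visits $i$ before $i-1$. With the convention $\theta^\circ(0)=1/\gamma$, this gives
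\begin{equation}\label{eq:polymer}
\theta^{\circ[m+1]}(i)=w_m(i)\,\theta^{\circ[m]}(i)+\alpha\gamma\,\theta^{\circ[m]}(i-1),\qquad w_m(i)=(1-\alpha)\bigl(1-\alpha(1-\gamma)\bigr)^{\nu_m(i)} .
\end{equation}
Summing a geometric series gives $\E w=(1-\alpha)/\Lambda=1-h$. Dividing \eqref{eq:polymer} by $\Lambda^iV^\circ(i)$ yields \eqref{eq:u} with $\zeta=w-\E w$ and $\chi=0$. Since $|w-(1-\alpha)|\le\alpha\nu$, we have $\E\zeta^4=O(\alpha^4)$, and dominated convergence gives $\varsigma^2/\alpha^2\to(1-\gamma)^2\Var\nu=c\kappa$. This proves \eqref{eq:cov}.

\emph{Step 3: removing the gradient noise.} Call a field $f$ adapted if each $f_m$ depends only on the rounds before $m$. For such a field, define
\[
(\cK f)_m(i)=\sum_{m'<m}\sum_{i'=1}^{i}\beta_{m-m'-1}(i-i')\,\zeta_{m'}(i')f_{m'}(i').
\]
Define $\cK'$ in the same way with $\chi$ in place of $\zeta$. For fixed $n$ the field $u$ is bounded, so iterating \eqref{eq:u} into the past gives
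\begin{equation}\label{eq:duhamel}
u=1+\cK u+\cK'\nabla u .
\end{equation}
Let $\norm f_\lambda^2=\sup_{m,\,1\le i\le n}e^{-\lambda i/n}\E f_m(i)^2$. By martingale orthogonality, \eqref{eq:cov} and Lemma~\ref{lem:bin}(ii), both operators have squared norm at most
\[
C\alpha\sum_{j\ge0}\min\{1,j^{-1/2}\}e^{-\lambda j/n}\le C\alpha\bigl(1+\sqrt{\pi n/\lambda}\bigr).
\]
Fix $\lambda$ so large that both norms are at most $1/8$ for all large $n$. Since $\norm{\nabla u}_\lambda\le2\norm u_\lambda+1$, equation \eqref{eq:duhamel} gives $\norm u_\lambda\le2$. In particular, $u$ and $\nabla u$ have uniformly bounded second moments.

Now apply $\nabla$ to \eqref{eq:duhamel}. This removes the constant and replaces the kernel $\beta_m(j)$ by $\beta_m(j-1)-\beta_m(j)$. Lemma~\ref{lem:bin}(iii) and \eqref{eq:cov} then give $\E(\nabla u_m(i))^2\le C\alpha$. Iterating \eqref{eq:duhamel}, we obtain, for every $K\ge1$,
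\begin{equation}\label{eq:trunc}
\Bigl\|u-\sum_{\ell<K}\cK^\ell1\Bigr\|_\lambda\le2\cdot8^{-K}+C\sqrt\alpha .
\end{equation}

\emph{Step 4: convergence of the kernels.} The map $(t,x)\mapsto(m,i)$ of the theorem partitions $(0,1]\times\R$ into rectangular cells of area $\Delta=hn^{-3/2}$, whose diameters tend to zero. Give the cell $(m,i)$ the weight $\omega(m,i)=\sqrt\Delta\,\zeta_m(i)/\varsigma$. At the cell $(m_0,i_0)$ containing $(t_0,x_0)$,
\begin{equation}\label{eq:discrete}
\cK^\ell1=\Bigl(\frac{\varsigma^2\sqrt n}{h}\Bigr)^{\ell/2}\sum\psi_n^\ell\prod_{a=1}^\ell\omega(m_a,i_a),\qquad
\psi_n^\ell=\prod_{a=1}^\ell\sqrt n\,\beta_{m_{a-1}-m_a-1}(i_{a-1}-i_a),
\end{equation}
where the sum is over cells with $m_1>\dots>m_\ell$. By \eqref{eq:cov}, $\varsigma^2\sqrt n/h\to c\tau$. Viewing $\psi_n^\ell$ as a function that is constant on products of cells, we show that $\psi_n^\ell\to\psi^\ell$ in $L^2$.

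Since $h\to0$, the de Moivre--Laplace local limit theorem gives convergence almost everywhere. Consider one factor $\sqrt n\,\beta_m(j)$, with $(t_{a-1},x_{a-1})$ fixed. By Lemma~\ref{lem:bin}(ii), its squared integral over $(t_a,x_a)$ is at most
\[
n^{-1/2}\sum_{j<n}h\sum_m\beta_m(j)^2\le3 .
\]
For $\delta>0$, the part with $j\le\delta n$ is at most $n^{-1/2}+2\sqrt\delta$. For $D>0$, the part with $j\ge1$ and $|hm-j|>D\sqrt n$ is at most
\[
n^{-1/2}\sum_{1\le j<n}j^{-1/2}\Bigl(\frac{j+2}{D^2n}\Bigr)^{1/2}\le\frac3D,
\]
by Lemma~\ref{lem:bin}(i)--(ii) and the Cauchy--Schwarz and Chebyshev inequalities. Integrating the factors in the order $a=\ell,\dots,1$, we see that the set where some factor lies in one of these parts contributes at most $\ell3^{\ell-1}(n^{-1/2}+2\sqrt\delta+3/D)$ to $\norm{\psi_n^\ell}_{L^2}^2$. The rest of the support lies in a bounded set, and there each factor is at most $\sqrt{2/\delta}$ for large $n$. The functions $(\psi_n^\ell)^2$ are therefore uniformly integrable and tight, and Vitali's theorem gives the $L^2$ convergence.

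\emph{Step 5: convergence of the noise.} For a bounded rectangle $E$, let $\omega(E)$ be the sum of the weights of the cells contained in $E$. For finitely many rectangles, these sums converge jointly in law to the white-noise integrals $W(E)$. Indeed, their covariances converge to the areas of the intersections, and the Lindeberg condition holds in both schemes. Under replay, the rounds are independent and each contributes at most $\kappa\alpha\sqrt\Delta/\varsigma=O(\sqrt{n\Delta})=o(1)$. Along a trajectory, the cells are independent and $\E\omega^4=O(\Delta^2)$.

The weights are centered, independent across $m$, and uncorrelated across $i$. The sum in \eqref{eq:discrete} is therefore an $L^2$ isometry in its kernel, as is the integral in \eqref{eq:chaos}. Approximate $\psi^\ell$ in $L^2$ by a finite linear combination of indicators of sets $E_1\times\dots\times E_\ell$, where the $E_a$ are bounded rectangles whose $t$-intervals are strictly separated and in decreasing order. For cells $(m,i)$ in $E_a$ and $(m',i')$ in $E_{a+1}$, we have $h(m-m')=i-i'+O(\sqrt n)>0$ for large $n$. The ordering constraint is thus automatic. The discrete sum over the cells of such a set is $\prod_a\omega(E_a)$, and it converges in law to $\prod_aW(E_a)$, which is the iterated integral of the indicator.

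By Step 4 and the two isometries, the approximation errors can be made arbitrarily small in $L^2$ for all large $n$. Hence $\cK^\ell1$ converges in law to the $\ell$th term of \eqref{eq:chaos}, jointly over finitely many $\ell$ and finitely many points $(t_0,x_0)$. Letting $K\to\infty$ in \eqref{eq:trunc} completes the proof.
\end{proof}

\section{Proof of the sharp thresholds}\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Step 1: from rounds to a fixed time.} Under replay, $\theta$ and $\theta^{[0]}$ have the same law. For the stationary chain, the lap containing time $0$ is biased by its length $N$, and the other laps are independent with their usual law. Since $N$ is a sum of $n$ independent geometric variables, this bias changes the law of the laps by at most $\E|N/\E N-1|\le n^{-1/2}$ in total variation. Unless $S_0=n$, which has probability $1/n$, the coordinate $\theta(n)$ does not change during the rest of that lap. So the laws of $\theta(n)$ and $\theta^{[0]}(n)$ are within $o(1)$ in total variation.

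Theorem~\ref{thm:kpz} and stationarity now prove (b) for $\tau<\infty$. They prove (c) by the positivity of $\cZ(T)$ and \eqref{eq:tw}. They also prove (a) for $\tau<\infty$, because then $\alpha\sqrt n\to0$ and $\Lambda^n\to e^{(\kappa-1)\tau}$. For the two remaining cases, we may work with $\theta^\circ/V^\circ$.

\emph{Step 2: overestimation along a trajectory.} Suppose $\alpha n\to\infty$. Iterating \eqref{eq:polymer} gives
\[
\theta^{\circ[0]}(n)=\gamma^{-1}(\alpha\gamma)^n\sum_\pi\prod_{(m,i)\in\pi}w_m(i).
\]
A path $\pi$ is specified by the numbers $k_n,\dots,k_1\ge0$ of laps it waits at each state, and it collects $|\pi|=\sum_ik_i$ distinct weights. Let $\hat w=\exp(\E\log w)\le1-\alpha$. Then $(1-\hat w)^n\hat w^{|\pi|}$ is a probability measure on paths. Let $r(m,i)$ be the probability that the path collects $w_m(i)$. Jensen's inequality gives
\[
\log\frac{\theta^{\circ[0]}(n)}{V^\circ(n)}\ge n\log\frac{\alpha\kappa}{1-\hat w}+X,\qquad X=\sum_{m,i}r(m,i)\log\frac{w_m(i)}{\hat w}.
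\]
We have $\E X=0$. Also $\sum r^2\le\sum r=n\hat w/(1-\hat w)\le n/\alpha$ and $\Var(\log w)=O(\alpha^2)$, so $\Var X=O(\alpha n)$.

Put $y=\alpha(1-\gamma)$, so that $y\,\E\nu=\alpha(\kappa-1)$. Then
\[
\hat w=(1-\alpha)(1-y)^{\E\nu}\ge(1-\alpha)\Bigl(1-\frac{y\,\E\nu}{1-y}\Bigr)\ge1-\alpha-\alpha(\kappa-1)(1-\alpha\gamma).
\]
Thus $1-\hat w\le\alpha\kappa-\alpha^2\gamma(\kappa-1)$, and
\[
\log\frac{\theta^{\circ[0]}(n)}{V^\circ(n)}\ge\gamma(1-1/\kappa)\,\alpha n+X .
\]
The right side tends to infinity in probability by Chebyshev's inequality.

\emph{Step 3: underestimation under replay.} Suppose $\alpha\sqrt n\to\infty$. We use the martingale property of polymer partition functions \citep{bolt}. Give each state an independent rate-one Poisson clock, and update it with a fresh transition when the clock rings. The successive updates are i.i.d.\ uniform, so the stationary law is that of replay. In the cut system, $u_t(i)=\theta_t^\circ(i)/V^\circ(i)$ has mean one and depends only on the clocks and transitions of the states $1,\dots,i$.

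Let $n'<n$, and condition on the clocks and transitions of the top $n'$ states. Then $u_0(n)$ is a nonnegative linear combination of values of the independent process $u_t(n-n')$. Taking the conditional expectation replaces that process by $1$, which produces a variable with the law of $u_0(n')$. By Jensen's inequality,
\[
\E\sqrt{u_0(n)}\le\E\sqrt{u_0(n')}.
\]
Fix $T>0$ and take $n'=\lfloor T/(c\alpha)^2\rfloor$, which tends to infinity and is eventually less than $n$. By Theorem~\ref{thm:kpz}, $u_0(n')\Rightarrow\cZ(T)$. Square roots of variables with mean one are uniformly integrable, so
\[
\limsup_{n\to\infty}\E\sqrt{u_0(n)}\le\E\sqrt{\cZ(T)} .
\]
By \eqref{eq:tw}, $\cZ(T)\to0$ in probability as $T\to\infty$. Since $\E\cZ(T)=1$, the right side tends to zero by the same uniform integrability. Hence $u_0(n)\to0$ in probability.
\end{proof}

\end{document}
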